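\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ms}{\mathcal{M}^\star}
\newcommand{\ms}{\mu^\star}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ipm}[1]{d_{\mathcal{H}^{#1}_1}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sR}{\mathsf{R}}

\title{Warm-started kernel adversarial training on unknown submanifolds:\\
minimax Wasserstein rates, up to logarithms,\\ in $O(\log\log n)$ rounds}
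\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial estimators of a measure on an unknown submanifold are known to be minimax optimal when they are defined as global solutions of a non-convex problem with smoothness constraints. We prove that the optimal rate is reached by adversarial training itself. The target has a $\beta$-smooth density bounded below, with $\beta>1$, on a closed connected $d$-dimensional submanifold of smoothness $\beta+1$. Each round fits exactly a kernel discriminator with a gradient penalty, then moves the generator, in function space, along the gradient of this discriminator. If the initial generator belongs to the same class and lies within a small distance of the target, independent of the sample size $n$, then $O(\log\log n)$ rounds give the rate $n^{-\frac{\beta+1}{2\beta+d}}\vee n^{-1/2}$ in $W_2$, up to logarithmic factors. One more round gives, in the same sense, the optimal rates for all the H\"older IPMs of order $\gamma\in[1,\beta+2-\alpha]$ at once, where $\alpha>0$ is an arbitrarily small parameter. A suitable initial generator can be selected from a finite list that does not depend on $n$. The proof treats training as a Nash--Moser iteration and rests on a uniform estimate for the discriminator problem, which is degenerate because the measures are singular.
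\end{abstract}

\noindent\textbf{Keywords:} adversarial training, gradient penalty, integral probability metrics, manifold data, minimax rate.

\section{Introduction}
Generative adversarial networks \citep{goodfellow,arjovsky} learn a probability measure $\ms$ on $\R^p$ by alternating two operations. A discriminator is trained to tell generated points from the data, and the generator is moved along the gradient of this discriminator. The quality of the outcome $\mu$ is usually measured by a Wasserstein distance $W_q$ or by a H\"older Integral Probability Metric (IPM)
\[
\ipm{\gamma}(\mu,\ms):=\sup_{f\in\mathcal H^\gamma_1}\int f\,d(\mu-\ms).
\]
Here $\mathcal H^\gamma_K$ is the ball of radius $K$ for the norm
\[
\|f\|_{C^\gamma}:=\max_{i\le k}\|\nabla^if\|_\infty\ \vee\ \sup_{x\ne y}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^{\gamma-k}},\qquad k=\lceil\gamma\rceil-1 .
\]

High dimensional data are often modelled by a measure with a $\beta$-smooth density on an unknown $d$-dimensional submanifold of smoothness $\beta+1$. For $\gamma\ge1$, the best accuracy that $n$ observations allow in this model is, up to logarithmic factors,
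\begin{equation}\label{eq:rate}
\mathcal R_n(\gamma):=n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}
\end{equation}
\citep{divol,tangyang}. The estimators of these two papers begin by reconstructing the manifold. \citet{sal} and \citet{steph} showed that an adversarial estimator can do without this step. Their tool is the interpolation inequality
\begin{equation}\label{eq:interp}
\ipm{\gamma}(\mu,\ms)\lesssim \ipm{\eta}(\mu,\ms)^{\frac{\beta+\gamma}{\beta+\eta}},\qquad 1\le\gamma\le\eta,
\end{equation}
valid up to logarithms when both measures belong to the model. It implies that a minimizer over the model of the distance $\ipm{d/2}$ to the empirical measure attains \eqref{eq:rate}.

These results concern global solutions of non-convex problems, in which the smoothness of the generator is imposed as a constraint. \citet[Section 4.2]{steph} notes that this minimizer cannot be computed, suggests approximating it by gradient methods, and leaves the matter open. The question is whether the alternating procedure itself reaches the rate \eqref{eq:rate}.

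Existing results on the dynamics do not answer it. \citet{nagarajan} and \citet{mescheder} prove the local stability of equilibria for realizable models with finitely many parameters. The second paper covers singular measures, using gradient penalties derived from \citet{roth}. Neither controls the basin of attraction as the model grows. \citet{mroueh} introduced the nonparametric scheme that we study, under the name of regularized kernel Sobolev descent. They show that a kernel discrepancy decreases along its continuous-time version and tends to zero under a non-degeneracy assumption; see \citet{arbel} for a related flow. \citet{chizat} obtain quantitative convergence for gradient flows of Sobolev discrepancies, globally in the Coulomb case and locally for smoother kernels. Their target is known exactly and has a positive density on the whole space.

On a submanifold the generated measure and the target are mutually singular, so the support has to be learned together with the density. The gradient penalty only sees the discriminator on a set of Lebesgue measure zero. Moreover, nothing forces the generated manifold to stay smooth during training, so that \eqref{eq:interp} cannot be applied to the iterates.

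In this paper we show that, for $\beta>1$ and connected manifolds, kernel Sobolev descent with a suitable decreasing bandwidth attains the optimal Wasserstein rate up to logarithms. It needs $O(\log\log n)$ rounds, each consisting of one linear system of size $np$. The initial generator must belong to the model and be close to the target, but the radius of the basin does not depend on $n$, so that a finite search supplies it. One more round gives the rate \eqref{eq:rate} for all $\gamma$ from $1$ up to any prescribed value below $\beta+2$. To our knowledge, this is the first proof that an adversarial training procedure attains the minimax rate on an unknown submanifold.

Section \ref{sec:setting} describes the model and the algorithm and states the results. Section \ref{sec:walk} goes through the proof and its intermediate statements. Section \ref{sec:application} removes the warm start and discusses the scope of the results. Section \ref{sec:example} explains the choice of the parameters on an example. The remaining proofs are in the appendices.

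\section{Preliminaries and main results}\label{sec:setting}
\subsection{Setting}
We fix integers $1\le d<p$ and real numbers $\beta>1$, $K>1$, and we write $s=\beta+1$. The model is that of \citet{steph}, restricted to connected manifolds and stated with an explicit bound on the reach \citep{federer}.

\begin{definition}
The class $\F$ consists of the probability measures $\mu$ with the following properties.
\begin{itemize}
\item[i)] The support $\M\subset B(0,K)$ of $\mu$ is a closed connected $d$-dimensional submanifold with reach at least $K^{-1}$.
\item[ii)] For each $x\in\M$ there is a map $\Psi_x\in\mathcal H^{s}_K$, from the ball of radius $1/(4K)$ of the tangent space at $x$ to the normal space, whose graph $\{x+y+\Psi_x(y)\}$ lies in $\M$ and contains $\M\cap B(x,1/(4K))$.
\item[iii)] The measure $\mu$ has a density $f_\mu\ge K^{-1}$ with respect to the volume of $\M$, and the functions $y\mapsto f_\mu(x+y+\Psi_x(y))$ belong to $\mathcal H^\beta_K$.
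\end{itemize}
\end{definition}

We observe $n$ independent points with law $\ms\in\F$. Their empirical measure is $\ms_n$ and the support of $\ms$ is $\Ms$.

\subsection{The training procedure}
Choose a real number $\alpha$ and an integer $m$, and define $\theta$ and $m'$, as follows:
\[
0<\alpha\le\frac{(\beta-1)\wedge1}{2},\qquad \theta:=\frac{\alpha}{10(s+1)},\qquad m\ge 2p+4+\frac{2ds^2}{\theta},\qquad m':=m-\frac{p-d}{2}.
\]
Discriminators belong to the Sobolev space $H^m(\R^p)$. For a bandwidth $\ell>0$, let
\[
\|f\|_{(\ell)}^2:=\ell^{\,d-p-4}\sum_{k=0}^m\binom mk\ell^{2k}\int_{\R^p}|\nabla^kf|^2 .
\]
This norm has reproducing kernel $\ell^{4-d}\,\mathsf k((x-y)/\ell)$, where $\mathsf k$ is the Mat\'ern kernel with Fourier transform $(1+|\xi|^2)^{-m}$. To a \emph{resolution} $h\in(0,1)$ we associate a weight, a bandwidth and a penalty:
\begin{equation}\label{eq:param}
\varepsilon:=h^{s-\alpha},\qquad r:=h^{1-\frac{\beta-\alpha}{m'-2}},\qquad P_h(f):=\varepsilon^2\|f\|^2_{(r)} .
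\end{equation}
The last round uses the sum of the kernels with bandwidths $\ell\in\{r,2r,4r,\dots\}\cap(0,1]$. This corresponds to the penalty
\[
\overline P_h(f):=\varepsilon^2\inf\Big\{\sum_\ell\|f_\ell\|^2_{(\ell)}\ :\ f=\sum_\ell f_\ell\Big\}.
\]

Let $\bar h:=(\log n/n)^{1/(2\beta+(d\vee2))}$ and let $h_\star$ be a small constant. Let $J$ be the largest integer such that $\bar h^{(1-\theta)^J}\le h_\star$, and set $h_j:=\bar h^{(1-\theta)^{J-j}}$ for $0\le j\le J$. Thus $h_{j-1}=h_j^{1-\theta}$, $h_J=\bar h$ and $J=O(\log\log n)$.

Given an initial measure $\mu_0$, the generator after $j$ rounds is $\mu_j:=(\Phi_j)_\#\mu_0$, with $\Phi_0=\Id$. Round $j\in\{1,\dots,J\}$ draws $n$ fresh points from $\mu_{j-1}$, with empirical measure $\hat\mu_{j-1}$, and computes
\begin{align}
D_j&:=\argmax_{D\in H^m}\ \int D\,d(\ms_n-\hat\mu_{j-1})-\frac12\int|\nabla D|^2\,d\hat\mu_{j-1}-\frac12P_{h_j}(D),\label{eq:disc}\\
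\Phi_j&:=(\Id+\nabla D_j)\circ\Phi_{j-1}.\label{eq:gen}
\end{align}
Round $J+1$ is identical, except that it draws $n^2$ points and uses the penalty $\overline P_{\bar h}$. The update \eqref{eq:disc}--\eqref{eq:gen} is that of \citet{mroueh}, with unit step size. The decreasing resolution is in the spirit of progressive growing \citep{karras}.

\subsection{Main results}
Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,p,\beta,K,\alpha,m$.

\begin{theorem}\label{theo:main}
Let $\beta>1$. There are positive constants $h_\star,c_0,n_0,C$ with the following property. If $n\ge n_0$ and $\mu_0,\ms\in\F$ satisfy $W_1(\mu_0,\ms)\le c_0$, then with probability at least $1-1/n$:
\begin{itemize}
\item[i)] for every $j\le J$, the map $\Phi_j$ is a diffeomorphism of $\R^p$, and
\[
\|\Phi_j-\Id\|_{C^{1+\alpha/4}}\le 1/2,\qquad W_\infty(\mu_j,\ms)\le h_j^{\beta+1-\theta};
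\]
\item[ii)] $W_2(\mu_J,\ms)\le C(\log n)^3\,\mathcal R_n(1)$;
\item[iii)] $\ipm{\gamma}(\mu_{J+1},\ms)\le C(\log n)^3\,\mathcal R_n(\gamma)$ for all $\gamma\in[1,\beta+2-\alpha]$.
\end{itemize}
\end{theorem}

For $K$ large enough, no estimator has a worst-case risk on $\F$ of smaller order than $\mathcal R_n(\gamma)$ for $\ipm{\gamma}$, and this is already true for densities on a fixed connected manifold \citep{tangyang}. Since $W_2\ge\ipm{1}$, points ii) and iii) are optimal up to the logarithm. The algorithm never projects the generator on a smoothness class, so the regularity in i) is a property of the dynamics.

As $c_0$ does not depend on $n$, the initial measure can be chosen from the data.

\begin{theorem}\label{theo:estim}
Let $\beta>1$. There is a finite subset of $\F$, independent of $n$, such that if $\mu_0$ is selected in it as in Section \ref{sec:estimator}, then for $n$ large enough
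\[
\sup_{\ms\in\F}\mathbb E\big[\ipm{\gamma}(\mu_{J+1},\ms)\big]\le C(\log n)^3\,\mathcal R_n(\gamma)\qquad\text{for all }\gamma\in[1,\beta+2-\alpha].
\]
If $d\le2(\beta+2-\alpha)$, this holds for all $\gamma\ge1$. For $\gamma=1$ it also holds with $\mu_J$ in place of $\mu_{J+1}$. Computing $\Phi_J$ takes $O(n^3\log\log n)$ arithmetic operations, kernel evaluations and draws from the finite set of measures. The last round takes $O(n^6)$.
\end{theorem}

\subsection{Local energies and additional notations}
In the proofs $h\in(0,h_\star]$ is a resolution and $\varepsilon,r$ are given by \eqref{eq:param}. We set
\[
L:=\log(1/h),\qquad \Lambda:=h^{-\theta/2},\qquad w:=h^{s-\alpha/10},\qquad \bar w:=\Lambda^2w,\qquad k_0:=m-p-1 .
\]
The choice of the parameters gives $\theta\le\alpha/30$, $k_0\theta\ge2ds^2$ and
\begin{equation}\label{eq:relations}
\varepsilon r^{m'-2}=h^{m'-1},\quad (r/h)^s\le\Lambda,\quad \varepsilon\le h^{2+\alpha},\quad r^s\le w\le\bar w\le h^{4\alpha/5}\varepsilon,\quad h^{4\alpha/5}\bar w\le h^s .
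\end{equation}
In particular $\varepsilon/r^2\le h^\alpha$ and $\bar w^2/h\le\bar w^2/\varepsilon\le h^s$. We take $h_\star$ so small that the positive powers of $h$ met below, such as $h/r$, absorb constants and powers of $L$.

For a smooth map $F$, we write $F=O_\ell(b)$ if $|\nabla^kF|\le C_k\,b\,\ell^{-k}$ for every $k\ge0$. The $t$-neighbourhood of $\Ms$ is denoted by $\M^{\star t}$. We write $P(\cdot,\cdot)$ for the bilinear form of $P_h$, and
\[
\A(f_1,f_2):=\int\nabla f_1\cdot\nabla f_2\,d\ms+P(f_1,f_2).
\]
The two parts of $\A$ are localized at scale $r$ by the functions
\[
\sG_f(x)^2:=r^{-d}\int_{B(x,r)}|\nabla f|^2d\ms,\qquad
\sP_f(x)^2:=\varepsilon^2r^{-p-4}\sum_{k=0}^m\binom mk r^{2k}\int_{B(x,r)}|\nabla^kf|^2 .
\]
We define $\sS_f$ like $\sP_f$, keeping only the terms $k\ge2$, and we put
\[
\sE_f:=\sG_f+\sP_f,\qquad \sR_f:=\sG_f+\sS_f\le\sE_f .
\]
For these functions, $\|\cdot\|_\infty$ is the supremum over $\R^p$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(\ms)$ and $L^2(\ms)$. We have $\ms(B(y,r))\lesssim r^d$ for all $y$, and $\ms(B(y,r))\gtrsim r^d$ for $y\in\M^{\star r/2}$. Fubini's theorem and the Cauchy--Schwarz inequality therefore give
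\begin{equation}\label{eq:fubini}
\|\nabla f\|_1\lesssim\|\sG_f\|_1,\quad \|\nabla f\|_2\asymp\|\sG_f\|_2,\quad \|\sE_f\|_2^2\lesssim\A(f,f),\quad |P(\varphi,f)|\lesssim\|\sP_\varphi\sP_f\|_1,
\end{equation}
the last bound being valid when $\varphi$ is supported in $\M^{\star r/2}$.

\section{Walk-through of the proof of Theorem \ref{theo:main}}\label{sec:walk}
We show that a round at resolution $h$ reduces the error from about $h^{(1-\theta)s}$ to about $h^s$, and that it only adds features of width at least $h$ to the generator. This is the pattern of Newton's method with smoothing \citep{moser61}. The update is also a relative of the Levenberg--Marquardt method for ill-posed problems \citep{hanke}.

We first construct an ideal discriminator, which depends on $\ms$. We then prove that the trained discriminator is close to it. Throughout, $\mu_0,\ms\in\F$ satisfy $W_1(\mu_0,\ms)\le c_1$, where $c_1$ is the constant of Lemma \ref{lem:reference}. The constant $\kappa\in(0,1/2]$ below is fixed in Appendix \ref{app:chain}.

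\begin{definition}
A map $\Phi:\R^p\to\R^p$ is \emph{$h$-admissible} if
\[
\|\Phi-\Id\|_{C^{1+\alpha/4}}\le\kappa,\qquad \|\nabla^k\Phi\|_\infty\le h^{1-k}\ \ (2\le k\le k_0),\qquad W_\infty(\Phi_\#\mu_0,\ms)\le h^{s-\theta}.
\]
\end{definition}

A round at resolution $h$ starts from an $h^{1-\theta}$-admissible map. Since $(1-\theta)(s-\theta)\ge s-\alpha/10$, such a map satisfies $W_\infty(\Phi_\#\mu_0,\ms)\le w$.

\subsection{Existence of an ideal discriminator}
A single gradient field on $\R^p$ can correct both the support and the density. Its normal part moves the manifold, and its tangential part redistributes the mass.

\begin{proposition}\label{prop:ideal}
Let $\Phi$ be $h^{1-\theta}$-admissible and $\nu=\Phi_\#\mu_0$. There is a smooth function $\varphi$, supported in $\M^{\star r/2}$, such that
\begin{itemize}
\item[i)] $W_\infty\big((\Id+\nabla\varphi)_\#\nu,\ms\big)\lesssim h^s$;
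\item[ii)] $|\nabla\varphi|+h|\nabla^2\varphi|\lesssim\bar w$ on $\M^{\star h/4}$;
\item[iii)] $\|\sP_\varphi\|_\infty\lesssim Lh^s$.
\end{itemize}
\end{proposition}

The proof is given in Appendix \ref{app:ideal}. Point iii) says that the penalty of $\varphi$ is of the order of the error we aim at, although $\varphi$ corrects a much larger one. This is possible because the previous rounds only acted at scales much larger than $h$.

\subsection{Uniform stability of the discriminator problem}
The local energies control the derivatives of a function in the ambient space with a large loss $1/\varepsilon$. They control its gradient near $\Ms$ with the small loss $\Lambda$.

\begin{lemma}\label{lem:pointwise}
Let $f\in H^m$.
\begin{itemize}
\item[i)] For $x\in\R^p$ and $0\le k\le m-p$, we have $|\nabla^kf|\lesssim\varepsilon^{-1}r^{2-k}\,\sP_f(x)$ on $B(x,r)$. If $k\ge2$, the same holds with $\sS_f(x)$.
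\item[ii)] For $x\in\Ms$, we have $|\nabla f|\lesssim\Lambda\,\sR_f(x)$ on $B(x,r/4)\cap\M^{\star 2w}$.
\end{itemize}
\end{lemma}

The proof is given in Appendix \ref{app:pointwise}. The maximization \eqref{eq:disc} naturally yields bounds on the total energy. Turning them directly into uniform bounds would cost a factor $r^{-d/2}$, and for large $d$ we could not even tell that $\Id+\nabla D_j$ is injective. The next result replaces this factor by a logarithm.

\begin{proposition}\label{prop:stability}
If $e\in H^m$ and $\Gamma\ge0$ satisfy $|\A(e,f)|\le\Gamma\|\sE_f\|_1$ for all $f\in H^m$, then
\[
\A(e,e)^{1/2}\lesssim\Gamma\qquad\text{and}\qquad\|\sE_e\|_\infty\lesssim L\Gamma .
\]
\end{proposition}

The proof is given in Appendix \ref{app:stability}. It adapts to a form carried by a singular measure the weighted norms and the duality argument used for uniform estimates of finite elements \citep{nitsche}.

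\subsection{Control of the sampling errors}
Let $\omega_N:=(\log N/N)^{1/2}$. For $N\ge n$ and $h\ge\bar h$, we have $\omega_N\le\omega_n\le h^{\beta+(d\vee2)/2}$.

\begin{lemma}\label{lem:sampling}
Let $\nu=\Phi_\#\mu$, where $\mu\in\F$ and $\|\Phi-\Id\|_{C^1}\le1/2$. Let $\hat\nu$ be the empirical measure of $N\ge n$ independent points with law $\nu$. There is an event of probability at least $1-n^{-2}$ on which, for every $h\in[\bar h,h_\star]$ such that $W_\infty(\nu,\ms)\le w$:
\begin{itemize}
\item[i)] $|\int f\,d(\hat\nu-\nu)|\lesssim Lh^s\|\sR_f\|_1$ for all $f\in H^m$;
\item[ii)] $|\int f\,d(\hat\nu-\nu)|\lesssim\omega_N\ell^{-d/2}$ whenever $h\le\ell\le1$ and $f=O_\ell(1)$;
\item[iii)] $|\int\nabla f_1\cdot\nabla f_2\,d(\hat\nu-\nu)|\lesssim\Lambda^3(\omega_Nh^{-d/2}+h^s)\,\|\sR_{f_1}\sR_{f_2}\|_1$ for all $f_1,f_2\in H^m$.
\end{itemize}
\end{lemma}

The proof is given in Appendix \ref{app:sampling}. The lemma applies to the generated points, and also to the data by taking $\nu=\ms$. If $X\in\Ms$ and $|Y-X|\le w$, Lemma \ref{lem:pointwise} shows that the values of $\nabla f_1\cdot\nabla f_2$ at $X$ and at $Y$ differ by at most $C\Lambda(w/\varepsilon)\sR_{f_1}(X)\sR_{f_2}(X)$. Together with iii) and \eqref{eq:relations}, this gives
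\begin{equation}\label{eq:gram}
\Big|\int\nabla f_1\cdot\nabla f_2\,d(\nu-\ms)\Big|+\Big|\int\nabla f_1\cdot\nabla f_2\,d(\hat\nu-\ms)\Big|\lesssim h^{4\alpha/5}\|\sR_{f_1}\sR_{f_2}\|_1 .
\end{equation}

\subsection{One round of training}
\begin{proposition}\label{prop:round}
Let $h\in[\bar h,h_\star]$, let $\Phi$ be $h^{1-\theta}$-admissible and let $\nu=\Phi_\#\mu_0$. Suppose that the conclusions of Lemma \ref{lem:sampling} hold for $\ms_n$ and for $\hat\nu$. Let $D$ be the solution of \eqref{eq:disc} for $\hat\nu$ and $P_h$, and let $\Phi'=(\Id+\nabla D)\circ\Phi$. Then
\[
\|\Phi'-\Phi\|_{C^{1+\alpha/4}}\lesssim h^{\alpha/2},\qquad \|\nabla^k\Phi'\|_\infty\le h^{1-k}\quad(2\le k\le k_0).
\]
Moreover there is a coupling $(Y',X)$ of $\Phi'_\#\mu_0$ and $\ms$ such that
\begin{equation}\label{eq:coupling}
|Y'-X|\le h^{s-\theta}\ \text{ a.s.},\qquad \big(\mathbb E|Y'-X|^2\big)^{1/2}\lesssim Lh^s .
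\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi$ be given by Proposition \ref{prop:ideal}. There is a coupling $(Y,X)$ of $\nu$ and $\ms$ with $X=Y+\nabla\varphi(Y)+O(h^s)$. By point ii) of that proposition, $|X-Y|\lesssim\bar w$ and $X-Y=\nabla\varphi(X)+O(h^s)$. By Lemma \ref{lem:pointwise},
\[
f(X)-f(Y)=\nabla f(X)\cdot(X-Y)+O\big(\bar w^2\varepsilon^{-1}\sS_f(X)\big).
\]
Taking expectations and using \eqref{eq:relations} and \eqref{eq:fubini}, we get
\begin{equation}\label{eq:linearization}
\Big|\int f\,d(\ms-\nu)-\int\nabla\varphi\cdot\nabla f\,d\ms\Big|\lesssim h^s\|\sE_f\|_1 .
\end{equation}
The optimality condition for $D$ is $\int\nabla D\cdot\nabla f\,d\hat\nu+P(D,f)=\int f\,d(\ms_n-\hat\nu)$. Hence $e:=D-\varphi$ satisfies
\begin{align*}
\A(e,f)={}&\int\nabla D\cdot\nabla f\,d(\ms-\hat\nu)+\int f\,d(\ms_n-\ms)+\int f\,d(\nu-\hat\nu)\\
&+\Big(\int f\,d(\ms-\nu)-\int\nabla\varphi\cdot\nabla f\,d\ms\Big)-P(\varphi,f).
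\end{align*}
We bound these terms by \eqref{eq:gram}, Lemma \ref{lem:sampling}, \eqref{eq:linearization} and \eqref{eq:fubini}. As $\|\sE_\varphi\|_\infty\lesssim\bar w$ and $h^{4\alpha/5}\bar w\le h^s$, Proposition \ref{prop:stability} applies with
\[
\Gamma=C\big(Lh^s+h^{4\alpha/5}\|\sE_e\|_\infty\big).
\]
The quantity $\|\sE_e\|_\infty$ is finite because $e\in H^m$, so it can be absorbed. We obtain
\begin{equation}\label{eq:ebound}
\|\sE_e\|_\infty\lesssim L^2h^s,\qquad \A(e,e)^{1/2}\lesssim Lh^s,\qquad \|\sE_D\|_\infty\lesssim\bar w .
\end{equation}

Let $Y'=Y+\nabla D(Y)$. By Lemma \ref{lem:pointwise}, $|\nabla e(Y)-\nabla e(X)|\lesssim(\bar w/\varepsilon)L^2h^s\le h^s$. Therefore $Y'-X=\nabla e(X)+O(h^s)$. The second bound of \eqref{eq:coupling} follows from \eqref{eq:ebound}. The first one follows from $|\nabla e(X)|\lesssim\Lambda L^2h^s$.

Finally, Lemma \ref{lem:pointwise} and \eqref{eq:ebound} give $\|\nabla^kD\|_\infty\lesssim h^{4\alpha/5}r^{2-k}$ for $k\le m-p$. Thus $\|\nabla D\|_{C^{1+\alpha/4}}\lesssim h^{\alpha/2}$, and the same bound holds for $\Phi'-\Phi=\nabla D\circ\Phi$. For $2\le k\le k_0$, the Fa\`a di Bruno formula gives
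\[
\|\nabla^k\Phi'\|_\infty\le h^{(1-\theta)(1-k)}+Ch^{4\alpha/5}h^{1-k}\le h^{1-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We have $h_\star^2<h_0\le h_\star$. By Lemma \ref{lem:reference}, we can choose $c_0\le c_1$ so that $W_1(\mu_0,\ms)\le c_0$ implies $W_\infty(\mu_0,\ms)\le h_\star^{2s}$. Then $\Phi_0=\Id$ is $h_0$-admissible.

Since $h_j\le h_\star^{(1-\theta)^{-j}}$, the sum $\sum_jh_j^{\alpha/2}$ tends to $0$ with $h_\star$, uniformly in $n$. For $h_\star$ small enough, Proposition \ref{prop:round} therefore shows by induction that $\Phi_j$ is $h_j$-admissible for all $j\le J$. This proves i), and \eqref{eq:coupling} with $h=\bar h$ proves ii). Point iii) is proved in Appendix \ref{app:last}.

Lemma \ref{lem:sampling} is used once for the data. It is also used once in each round, conditionally on the past, for the generated points. The probability of failure is thus at most $(J+2)n^{-2}\le1/n$.
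\end{proof}

\section{An application: a computable optimal estimator}\label{sec:application}
\subsection{The estimator}\label{sec:estimator}
The class $\F$ is totally bounded for $W_1$. Fix a finite $(c_0/4)$-net of it, made of elements of $\F$. Draw $n$ points from each element of the net, and let $\mu_0$ be the element whose sample is closest to $\ms_n$ in $W_1$.

\begin{proof}[Proof of Theorem \ref{theo:estim}]
Apply Hoeffding's inequality to the cells of a fixed fine partition of $B(0,K)$. With probability at least $1-Ce^{-n/C}$, all the empirical measures used in the selection are within $c_0/8$ of their laws in $W_1$. In that case $W_1(\mu_0,\ms)\le 3c_0/4$.

In the proof of Theorem \ref{theo:main}, the event concerning the data does not depend on $\mu_0$, and the other events concern fresh points. The conclusions of that theorem therefore hold with probability at least $1-C/n$. The IPMs are bounded by $2$, so the bounds on the risk follow. If $\gamma\ge\beta+2-\alpha\ge d/2$, we use $\ipm{\gamma}\lesssim\ipm{\beta+2-\alpha}$ and $\mathcal R_n(\gamma)=\mathcal R_n(\beta+2-\alpha)=n^{-1/2}$.

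The selection consists of a bounded number of assignment problems, each of cost $O(n^3)$. Consider a round with generated points $Y_1,\dots,Y_N$, and let $\mathsf K$ be the reproducing kernel of its penalty. The optimality condition reads
\[
D=\int\mathsf K(\cdot,y)\,d(\ms_n-\hat\mu_{j-1})(y)-\frac1N\sum_{l=1}^N\nabla_y\mathsf K(\cdot,Y_l)\cdot\nabla D(Y_l).
\]
Taking gradients at the points $Y_l$ gives a linear system for the vectors $\nabla D(Y_l)$. Its matrix, of size $Np$, is the identity plus a positive semidefinite matrix. It is solved in $O(N^3)$ operations, which dominates the other costs of the round.
\end{proof}

\subsection{Discussion}
When $d<2\beta+4$ and $\alpha$ is small enough, Theorem \ref{theo:estim} gives for a trained generator the optimality for all $\gamma\ge1$ that \citet{steph} proves for a global minimizer, under the additional assumptions that $\beta>1$ and that the manifold is connected. In every dimension, our range of $\gamma$ contains the range $[1,\beta+1]$ of \citet{sal}. We prove no optimality for $\gamma\ge\beta+2$ when $d\ge2\beta+4$. At that order, the square of the last displacement is no longer negligible.

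The proof also covers the noiseless problem. If $\ms_n$ and $\hat\mu_{j-1}$ are replaced by $\ms$ and $\mu_{j-1}$ in \eqref{eq:disc}, then Lemma \ref{lem:sampling} is not needed and Proposition \ref{prop:round} holds for every $h\le h_\star$. With $h_j=h_\star^{(1-\theta)^{-j}}$, the iterates from a warm start converge to $\ms$ in $W_\infty$ at a doubly exponential speed.

Our results concern a kernel discriminator that is optimized exactly and a generator that gains one residual layer per round. They say nothing on gradient descent in the weights of a fixed network. The parameters depend on $d,p,\beta,K$, and we have made no attempt to control the constants or the size of the net.

\section{An example to get some intuition on the penalties}\label{sec:example}
This section is not used in the proofs, and all integrals in it are exact. Let $\ms$ and $\nu$ be the uniform measures on the spheres of radii $1$ and $1+u$ in $\R^{d+1}$. Write $z=|x|-1-u$, and consider discriminators equal to $az+bz^2/2$ near the spheres. Then
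\[
\int D\,d(\ms-\nu)-\frac12\int|\nabla D|^2d\nu=-au-\frac{a^2}{2}+\frac{bu^2}{2}.
\]
The best slope is $a=-u$, and the corresponding step sends $\nu$ exactly to $\ms$. In this sense the gradient penalty turns a round into a Newton step.

The objective is however unbounded in $b$, because the gradient penalty does not see normal second derivatives. Subtracting $\varepsilon^2b^2/2$, which imitates the term of order two in $P_h$, gives $b=u^2/(2\varepsilon^2)$. The map $\Id+\nabla D$ is thus close to the identity in $C^1$ only if $\varepsilon$ is much larger than the current error. On the other hand, the term of order zero in $P_h$ has weight $(\varepsilon/r^2)^2$, and it must be small in order not to damp the step. With an error close to $h^{\beta+1}$ and a bandwidth close to $h$, we need
\[
h^{\beta+1}\ll\varepsilon\ll h^2 .
\]
This explains \eqref{eq:param} and the assumption $\beta>1$.

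Spheres also show that the noiseless iteration needs some condition on $\mu_0$. Let $p\ge d+2$, let $\ms$ be uniform on the unit sphere of $\mathrm{span}(e_1,\dots,e_{d+1})$, and let $\mu_0$ be uniform on that of $\mathrm{span}(e_2,\dots,e_{d+2})$. By uniqueness of the maximizer, every discriminator is even in $x_1$. The iterates therefore never leave the hyperplane $\{x_1=0\}$.

\begin{thebibliography}{99}\small
\bibitem[Arbel et~al.(2019)]{arbel} M.~Arbel, A.~Korba, A.~Salim and A.~Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
\bibitem[Arjovsky et~al.(2017)]{arjovsky} M.~Arjovsky, S.~Chintala and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
\bibitem[Chizat et~al.(2026)]{chizat} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
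\bibitem[Divol(2022)]{divol} V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields}, 183, 2022.
\bibitem[Federer(1959)]{federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
\bibitem[Geller and Mayeli(2009)]{geller} D.~Geller and A.~Mayeli. Besov spaces and frames on compact manifolds. \emph{Indiana Univ. Math. J.}, 58, 2009.
\bibitem[Gilbarg and Trudinger(2001)]{gt} D.~Gilbarg and N.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem[Goodfellow et~al.(2014)]{goodfellow} I.~Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem[Hanke(1997)]{hanke} M.~Hanke. A regularizing Levenberg--Marquardt scheme, with applications to inverse groundwater filtration problems. \emph{Inverse Problems}, 13, 1997.
\bibitem[Karras et~al.(2018)]{karras} T.~Karras, T.~Aila, S.~Laine and J.~Lehtinen. Progressive growing of GANs for improved quality, stability, and variation. \emph{ICLR}, 2018.
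\bibitem[Mescheder et~al.(2018)]{mescheder} L.~Mescheder, A.~Geiger and S.~Nowozin. Which training methods for GANs do actually converge? \emph{ICML}, 2018.
\bibitem[Moser(1961)]{moser61} J.~Moser. A new technique for the construction of solutions of nonlinear differential equations. \emph{Proc. Natl. Acad. Sci. USA}, 47, 1961.
\bibitem[Moser(1965)]{moser65} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 1965.
\bibitem[Mroueh et~al.(2019)]{mroueh} Y.~Mroueh, T.~Sercu and A.~Raj. Sobolev descent. \emph{AISTATS}, 2019. arXiv:1805.12062.
\bibitem[Nagarajan and Kolter(2017)]{nagarajan} V.~Nagarajan and J.~Z. Kolter. Gradient descent GAN optimization is locally stable. \emph{NeurIPS}, 2017.
\bibitem[Nitsche(1977)]{nitsche} J.~Nitsche. $L_\infty$-convergence of finite element approximations. \emph{Lecture Notes in Math.}, 606, Springer, 1977.
\bibitem[Roth et~al.(2017)]{roth} K.~Roth, A.~Lucchi, S.~Nowozin and T.~Hofmann. Stabilizing training of generative adversarial networks through regularization. \emph{NeurIPS}, 2017.
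\bibitem[St\'ephanovitch(2024)]{steph} A.~St\'ephanovitch. Integral probability metrics on submanifolds: interpolation inequalities and optimal inference. arXiv preprint, June 2024.
\bibitem[St\'ephanovitch et~al.(2023)]{sal} A.~St\'ephanovitch, E.~Aamari and C.~Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613, 2023.
\bibitem[Tang and Yang(2023)]{tangyang} R.~Tang and Y.~Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.}, 51, 2023.
\end{thebibliography}

\appendix

\section{Geometric and analytic tools}\label{app:tools}
\subsection{Reference manifolds}
Let $\Sigma\subset\R^p$ be a $C^\infty$ closed connected submanifold, with inclusion $\iota$ and nearest point projection $\pi$. There is $\kappa_\Sigma>0$ such that every $C^1$ map $g:\Sigma\to\R^p$ with $\|g-\iota\|_{C^1}\le\kappa_\Sigma$ is a bi-Lipschitz embedding into a fixed tubular neighbourhood of $\Sigma$, and $\pi\circ g$ is a bi-Lipschitz diffeomorphism of $\Sigma$, with uniform constants. We identify a density on $\Sigma$ with the corresponding measure.

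We use the following construction of \citet{moser65}. Let $\rho,\rho'$ be positive $C^1$ probability densities on $\Sigma$, and let $Z$ be a $C^1$ vector field with $\dv Z=\rho-\rho'$. Then the time-one map of the field $Z/((1-t)\rho+t\rho')$ pushes $\rho$ to $\rho'$. In particular, for densities bounded below,
\begin{equation}\label{eq:moser}
W_\infty(\rho,\rho')\lesssim\|\nabla\Delta^{-1}(\rho-\rho')\|_\infty .
\end{equation}

The next lemma plays the role of the compatible maps of \citet{steph}, which are also built by projecting on a nearby smooth manifold.

\begin{lemma}\label{lem:reference}
There are $c_1>0$ and a finite family of manifolds $\Sigma$ as above with the following property. If $\mu_0,\ms\in\F$ and $W_1(\mu_0,\ms)\le c_1$, then for one $\Sigma$ in the family we have $\mu_0=(g^0)_\#\rho^0$ and $\ms=(g^\star)_\#\rho^\star$, where both pairs satisfy
\[
\|g-\iota\|_{C^1}\le\kappa_\Sigma/2,\qquad \|g\|_{C^s}+\|\rho\|_{C^\beta}\lesssim1,\qquad\rho\gtrsim1 .
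\]
Moreover, the identity map from $(\F,W_1)$ to $(\F,W_\infty)$ is uniformly continuous.
\end{lemma}

\begin{proof}
A lower bound on the reach passes to Hausdorff limits \citep[Theorem 4.13]{federer}. Apply the Arzel\`a--Ascoli theorem to the graphs and to the densities. Since $s>2$, it shows that $\F$ is compact for $W_1$, and that convergence in $\F$ implies $C^2$ convergence of the supports and uniform convergence of the densities.

Fix $\bar\mu\in\F$, with support $\bar\M$. The smooth manifolds $\Sigma$ that are close enough to $\bar\M$ in the $C^2$ sense have a common constant $\kappa_\Sigma$. Choose one for which $(\pi|_{\bar\M})^{-1}$ is within $\kappa_\Sigma/4$ of $\iota$ in $C^1$. For $\mu$ in a neighbourhood of $\bar\mu$ in $\F$, with support $\M$, the map $g=(\pi|_\M)^{-1}$ is then well defined and within $\kappa_\Sigma/2$ of $\iota$. The inverse function theorem bounds $g$ in $C^s$. Hence $\rho=(f_\mu\circ g)\,\mathrm{Jac}\,g$ is bounded in $C^\beta$ and bounded below. We extract a finite cover of $\F$ by such neighbourhoods and take $c_1$ smaller than its Lebesgue number.

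If $\mu\to\bar\mu$, then $g$ and $\rho$ converge uniformly, so $W_\infty(\mu,\bar\mu)\to0$ by \eqref{eq:moser}. Compactness makes this continuity uniform.
\end{proof}

In particular, the measures of $\F$ are images of densities bounded above and below on finitely many manifolds, by uniformly bi-Lipschitz maps. The same is true of the measures $\nu$ of Lemma \ref{lem:sampling}. For $y$ in the support of such a measure $\nu$, we therefore have $\nu(B(y,\ell))\asymp\ell^d$ for $\ell\le1$, and the Poincar\'e inequalities
\begin{equation}\label{eq:poincare}
\|f-f_{y,\ell}\|_{L^q(B(y,\ell),\nu)}\lesssim\ell\,\|\nabla f\|_{L^q(B(y,C\ell),\nu)},\qquad q\in\{1,2,\infty\},\ \ell>0,
\end{equation}
where $f_{y,\ell}$ is the $\nu$-average of $f$ on $B(y,\ell)$. Only the tangential gradient is needed on the right.

\subsection{Smoothing and cut-off}
On $\Sigma$, let $S_\ell=\chi(-\ell^2\Delta)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. These operators preserve integrals. Littlewood--Paley theory on compact manifolds \citep[see e.g.][]{geller} gives, for $\|F\|_{C^a}\lesssim1$ and $\ell\le1$,
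\begin{equation}\label{eq:LP}
(S_\ell-S_{2\ell})F=O_\ell(\ell^a),\qquad \Delta^{-1}(S_\ell-S_{2\ell})F=O_\ell(\ell^{a+2}).
\end{equation}

On $\R^p$, we fix $\Theta\in C_c^\infty$ with integral $1$ and vanishing moments of orders $1$ to $m$, and we put $\Theta_t=t^{-p}\Theta(\cdot/t)$. For $t\le1$, we fix a function $\chi_t=O_t(1)$ equal to $1$ on $\M^{\star t/4}$ and supported in $\M^{\star t/2}$.

The set $\M^{\star t}$ has volume $\lesssim t^{p-d}$. For $t\le r$, its intersection with a ball of radius $r$ has volume $\lesssim r^dt^{p-d}$. Hence, if $f=O_t(b)$,
\begin{equation}\label{eq:cutoff}
\|\chi_tf\|_{(t)}\lesssim b\,t^{-2},\qquad\text{and for }t\le r,\quad \|\sP_{\chi_tf}\|_\infty+P_h(\chi_tf)^{1/2}\lesssim b\,\frac{\varepsilon}{r^2}\Big(\frac rt\Big)^{m'}=\frac bt\Big(\frac ht\Big)^{m'-1}.
\end{equation}

\subsection{A logarithmic elliptic estimate}
For a function or a tensor field $F$ on $\Sigma$, let $\|F\|_{\infty,\ell}$ and $\|F\|_{1,\ell}$ be the $L^\infty$ and $L^1$ norms of
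\[
y\mapsto\Big(\ell^{-d}\int_{B(y,\ell)}|F|^2\Big)^{1/2}.
\]
They are equivalent to the $\ell^\infty(L^2)$ and $\ell^1(L^2)$ norms, suitably normalized, on a partition into cells of size $\ell$. They are therefore dual to each other up to constants, and multiplying $\ell$ by a constant gives equivalent norms.

\begin{lemma}\label{lem:log}
Let $a$ be a uniformly elliptic field of symmetric endomorphisms of the tangent spaces of $\Sigma$, with $\|a\|_{C^{\alpha/4}}\lesssim1$. If $\psi\in H^1(\Sigma)$ solves $\dv(a\nabla\psi)=\dv F$, then for $\ell\le1/2$,
\[
\|\nabla\psi\|_{\infty,\ell}\lesssim\log(1/\ell)\,\|F\|_{\infty,\ell}.
\]
\end{lemma}

\begin{proof}
Fix $y$ and put $t_i=2^{i+2}\ell$. Let $F_0$ be the restriction of $F$ to $B(y,t_0)$, and let $F_i$ be its restriction to $B(y,t_i)\setminus B(y,t_{i-1})$. There are $O(\log(1/\ell))$ nonzero pieces. The corresponding solutions satisfy the energy estimate $\|\nabla\psi_i\|_{L^2}\lesssim t_i^{d/2}\|F\|_{\infty,\ell}$, which is enough for $i=0$. For $i\ge1$, the function $\psi_i$ solves the homogeneous equation in $B(y,t_{i-1})$. The interior gradient estimate for H\"older coefficients \citep[Theorems 8.17 and 8.32]{gt} gives $|\nabla\psi_i|\lesssim t_i^{-d/2}\|\nabla\psi_i\|_{L^2}\lesssim\|F\|_{\infty,\ell}$ on $B(y,\ell)$. We conclude by summing over $i$.
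\end{proof}

\subsection{Proof of Lemma \ref{lem:pointwise}}\label{app:pointwise}
Point i) is the Sobolev embedding on $B(x,r)$, rescaled to the unit ball and applied to $f$ or to $\nabla^2f$.

For ii), let $q$ be the Taylor polynomial of $\Psi_x$ at $0$ of degree $\lceil s\rceil-1$. Then $|\Psi_x-q|\lesssim r^s$ on the ball of radius $r$. For a tangent vector $y$ with $|y|\le1/2$, let
\[
F(y)=\nabla f\big(x+ry+q(ry)\big).
\]
By i), and because $r^s\le\varepsilon$,
\[
\|F\|_{L^2}\lesssim\sG_f(x)+r^s\varepsilon^{-1}\sS_f(x)\lesssim\sR_f(x),\qquad \|\nabla^{k_0}F\|_\infty\lesssim(r/\varepsilon)\,\sS_f(x)\le h^{-s}\sR_f(x).
\]
The Gagliardo--Nirenberg inequality on a ball gives $\|F\|_\infty\lesssim h^{-sd/(2k_0+d)}\sR_f(x)\le\Lambda\sR_f(x)$. Every point of $B(x,r/4)\cap\M^{\star2w}$ is within $C(w+r^s)\lesssim\varepsilon$ of a point $x+ry+q(ry)$. Another use of i) concludes the proof. \qed

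\section{Proof of the existence of an ideal discriminator (Proposition \ref{prop:ideal})}\label{app:ideal}
We join $\nu$ to $\ms$ by a chain of smooth measures, in which two neighbours differ at a single scale. Each link of the chain contributes one term to $\varphi$.

\subsection{A single scale}
A pair $(g,\rho)$, made of a map $g:\Sigma\to\R^p$ and a probability density on $\Sigma$, is called \emph{$\ell$-regular} if $g$ is bi-Lipschitz with uniform constants and
\[
\rho\gtrsim1,\qquad \|g\|_{C^{1+\alpha/4}}+\|\rho\|_{C^{\alpha/4}}\lesssim1,\qquad dg=O_\ell(1),\qquad\rho=O_\ell(1).
\]
Two $\ell$-regular pairs $(g,\rho)$ and $(g+v,\rho+\sigma)$ form an \emph{$(\ell,b)$-link} if
\begin{equation}\label{eq:link}
v=O_\ell(b),\qquad\sigma=O_\ell(b/\ell),\qquad\Big|\int_\Sigma u\,\sigma\Big|\lesssim b\,\|\nabla u\|_{L^1}\ \text{ for all smooth }u .
\end{equation}

\begin{lemma}\label{lem:link}
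Given an $(\ell,b)$-link with $h\le\ell\le r$, there are a vector field $\xi$ on $\Sigma$ and a function $\phi\in C^\infty(\R^p)$ such that
\[
\dv(\rho\xi)=-\sigma,\qquad\nabla\phi\circ g=v+dg\,\xi,\qquad \xi=O_\ell(Lb),\qquad\nabla\phi=O_\ell(Lb),\qquad|\phi|\lesssim Lb .
\]
\end{lemma}

\begin{proof}
Let $G=dg^\top dg$, and let $\psi$ be the solution with mean zero of
\[
\dv(\rho\,G^{-1}\nabla\psi)=\dv(\rho\,G^{-1}dg^\top v)-\sigma .
\]
By \eqref{eq:link} and the Hahn--Banach theorem, $\sigma$ is the divergence of a field bounded by $Cb$. Lemma \ref{lem:log} gives $\|\nabla\psi\|_{\infty,\ell}\lesssim Lb$. The coefficients of the equation are $O_\ell(1)$ and its right-hand side is $O_\ell(b/\ell)$. Interior regularity on balls of radius $\ell$ \citep[Theorem 8.10]{gt} then gives $\nabla\psi=O_\ell(Lb)$, and so $|\psi|\lesssim Lb$.

Set $\xi=G^{-1}(\nabla\psi-dg^\top v)$ and $V=v+dg\,\xi$. Then $\dv(\rho\xi)=-\sigma$ and $dg^\top V=\nabla\psi$. The last identity says that the tangential part of $V$ is the gradient of $\psi\circ g^{-1}$ along $g(\Sigma)$.

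The map $g$ is bi-Lipschitz and $|\nabla^2g|\lesssim1/\ell$, so $g(\Sigma)$ has reach $\gtrsim\ell$ \citep[Theorem 4.18]{federer}. For $x$ in a tube of radius $c\ell$ around $g(\Sigma)$, let $g(y(x))$ be the nearest point. The implicit function theorem gives $\nabla y=O_\ell(1)$. Define
\[
\phi_0(x)=\psi(y(x))+\big\langle V(y(x)),\,x-g(y(x))\big\rangle .
\]
The second term has the shape of the potentials used by \citet{steph} to compare two supports. We have $\nabla\phi_0\circ g=V$ and $\nabla\phi_0=O_\ell(Lb)$.

Extend $\psi\circ g^{-1}$ to a function on $\R^p$ whose supremum and Lipschitz constant are $\lesssim Lb$, and let $\bar\psi$ be the convolution of this extension with $\Theta_\ell$. In the tube, $\phi_0-\bar\psi=O_\ell(\ell Lb)$. We take $\phi=\bar\psi+\tilde\chi(\phi_0-\bar\psi)$, where $\tilde\chi=O_\ell(1)$ is supported in the tube and equals $1$ near $g(\Sigma)$.
\end{proof}

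\subsection{Construction of the chain}\label{app:chain}
Let $\ell$ range over $r,r/2,\dots,\underline\ell$, where $\underline\ell\in[h,2h)$. Put $\tilde\Phi=\Phi*\Theta_r$. Then $\nabla\tilde\Phi=O_r(1)$ and $\|\tilde\Phi-\Id\|_{C^{1+\alpha/4}}\lesssim\kappa$. By admissibility,
\[
|\tilde\Phi-\Phi|\lesssim(r/h^{1-\theta})^{k_0}\le h^{\theta k_0/2}\le h^s .
\]
With the notation of Lemma \ref{lem:reference}, consider the pairs
\[
(g_\ell,\rho_\ell)=(\tilde\Phi\circ S_\ell g^0,\ S_\ell\rho^0),\qquad(g^\star_\ell,\rho^\star_\ell)=(S_\ell g^\star,\ S_\ell\rho^\star).
\]
We fix $\kappa$ so small that, for $h_\star$ small, all these maps are within $\kappa_\Sigma$ of $\iota$ in $C^1$.

Summing \eqref{eq:LP} over dyadic scales shows that the pairs of index $\ell$ are $\ell$-regular. By \eqref{eq:LP} and the chain rule, in each of the two families the pairs of indices $\ell$ and $2\ell$ form an $(\ell,\ell^s)$-link. By \eqref{eq:LP} and \eqref{eq:moser},
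\begin{equation}\label{eq:ends}
W_\infty\big((g_\ell)_\#\rho_\ell,\nu\big)+W_\infty\big((g^\star_\ell)_\#\rho^\star_\ell,\ms\big)\lesssim\ell^s .
\end{equation}

It remains to link the two families at scale $r$. Let $\Upsilon=(\pi\circ g_r)^{-1}\circ(\pi\circ g_r^\star)$. This diffeomorphism and its inverse are bounded in $C^{1+\alpha/4}$, and their differentials are $O_r(1)$. Replace every pair $(g_\ell,\rho_\ell)$ by $(g_\ell\circ\Upsilon,\ (\Upsilon^{-1})_\#\rho_\ell)$. The properties above are preserved, and we now have $\pi\circ g_r=\pi\circ g^\star_r$.

We claim that $(g_r,\rho_r)$ and $(g_r^\star,\rho_r^\star)$ form an $(r,\Lambda w)$-link. Write $v=g^\star_r-g_r$ and $\sigma=\rho^\star_r-\rho_r$. By \eqref{eq:ends} and $r^s\le w$, there is a coupling $(y,y')$ of $\rho_r$ and $\rho_r^\star$ with $|g_r(y)-g^\star_r(y')|\lesssim w$. Applying $\pi$ shows that $|y-y'|\lesssim w$. As $\rho_r$ has full support, we get
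\[
|v|\lesssim w,\qquad W_\infty(\rho_r,\rho_r^\star)\lesssim w .
\]
In a chart, integrate $\sigma$ against a mollifier of width $t=r\Lambda^{-1/2}\ge w$ whose moments vanish up to order $k_1$. By the coupling, the result is $O(w/t)$. Since $\sigma=O_r(1)$, it differs from the value of $\sigma$ at the centre by $O((t/r)^{k_1})$. For $k_1$ large, this gives $|\sigma|\lesssim\Lambda^{1/2}w/r$.

Suppose that $F=O_r(1)$ and $|F|\lesssim b$, with $h^s\le b\le1$. The Landau--Kolmogorov inequality gives $|\nabla^kF|\lesssim b^{1-k/k_2}r^{-k}$ for every $k_2>k$, and so $F=O_r(\Lambda^{1/2}b)$. Applied to $v/r$ and to $\sigma$, this proves the first two conditions of \eqref{eq:link}.

For the third one, let $u_r$ be a smooth local average of $u$ at scale $r$. Then
\[
\Big|\int(u-u_r)\sigma\Big|\lesssim r\|\sigma\|_\infty\|\nabla u\|_{L^1},\qquad
\Big|\int u_r\,\sigma\Big|\lesssim w\int_\Sigma\ \sup_{B(y,Cw)}|\nabla u_r|\,dy\lesssim w\|\nabla u\|_{L^1}.
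\]
The claim is proved.

\subsection{Summing the links}
Number the pairs as $(g_i,\rho_i)_{0\le i\le I}$, going from $(g_{\underline\ell},\rho_{\underline\ell})$ up to scale $r$, and then down to $(g^\star_{\underline\ell},\rho^\star_{\underline\ell})$. Let $(\ell_i,b_i)$ be the parameters of the link from $i$ to $i+1$, and let $\xi_i,\phi_i$ be given by Lemma \ref{lem:link}. We have $L\sum_ib_i\lesssim\bar w$. Hence $\phi=\sum_i\phi_i$ satisfies $|\nabla\phi|+h|\nabla^2\phi|\lesssim\bar w$ on $\R^p$, and for all $i,i'$,
\begin{equation}\label{eq:differences}
|g_i-g_{i'}|+h|dg_i-dg_{i'}|+h|\rho_i-\rho_{i'}|\lesssim\bar w .
\end{equation}

The field $Z=\sum_i\rho_i\xi_i$ has divergence $\rho_0-\rho_I$. Let $T$ be the time-one map of $U_t=Z/((1-t)\rho_0+t\rho_I)$, so that $T_\#\rho_0=\rho_I$. We have $|U_t|\lesssim\bar w$, the map $dg_I\,U_t$ has Lipschitz constant $\lesssim\bar w/h$, and $U_t=\sum_i\xi_i+O(\bar w^2/h)$ by \eqref{eq:differences}. Therefore, up to errors $O(\bar w^2/h)=O(h^s)$,
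\[
g_I\circ T\approx g_I+dg_I\sum_i\xi_i\approx g_0+\sum_i\big(g_{i+1}-g_i+dg_i\,\xi_i\big)=g_0+\sum_i\nabla\phi_i\circ g_i\approx(\Id+\nabla\phi)\circ g_0 .
\]
The map $\Id+\nabla\phi$ is $2$-Lipschitz. By \eqref{eq:ends}, the function $\phi$ thus satisfies points i) and ii) of Proposition \ref{prop:ideal}.

Finally we cut off each scale at its own width. Let
\[
\varphi_i=\chi_r\,(\phi_i*\Theta_r)+\sum_{\ell_i\le t<r}\chi_t\,\big(\phi_i*\Theta_t-\phi_i*\Theta_{2t}\big)+\chi_{\ell_i}\big(\phi_i-\phi_i*\Theta_{\ell_i}\big),
\]
where $t$ ranges over $r/2,r/4,\dots,\ell_i$. The function $\varphi=\sum_i\varphi_i$ is supported in $\M^{\star r/2}$. It coincides with $\phi$ on $\M^{\star h/4}$, which contains the support of $\nu$, so i) and ii) still hold.

The three kinds of terms in $\varphi_i$ are respectively $O_r(Lb_i)$, $O_t(tLb_i)$ and $O_{\ell_i}(\ell_iLb_i)$. By \eqref{eq:cutoff},
\[
\|\sP_\varphi\|_\infty\lesssim L\sum_ib_i\Big(\frac{\varepsilon}{r^2}+\Big(\frac h{\ell_i}\Big)^{m'-1}\Big)\lesssim\bar w\,\frac{\varepsilon}{r^2}+L\sum_\ell\ell^s\Big(\frac h\ell\Big)^{m'-1}\lesssim Lh^s .
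\]
Here we used $(h/r)^{m'-1}=\varepsilon/r$ for the middle link, then $m'>s+1$ and \eqref{eq:relations}. \qed

\section{Proof of the uniform stability (Proposition \ref{prop:stability})}\label{app:stability}
By \eqref{eq:fubini}, $\A(e,e)\le\Gamma\|\sE_e\|_1\lesssim\Gamma\A(e,e)^{1/2}$. This proves the first bound, and also $\|\sE_e\|_1\lesssim\Gamma$.

Let $E=\|\sE_e\|_\infty<\infty$. Fix $x_0\in\R^p$ and $R\ge1$, and define the weight
\[
\zeta(x)=\exp\Big(-R^{-1}\sqrt{1+|x-x_0|^2/r^2}\Big).
\]
For $1\le k\le m$, we have $|\nabla^k(\zeta^2)|\le CR^{-1}r^{-k}\zeta^2$ with $C$ independent of $R$. Let $P_\zeta(e)$ be defined like $P_h(e)$, with the factor $\zeta^2$ inserted in the integrals. Leibniz's rule gives $P(e,\zeta^2e)\ge(1-C/R)P_\zeta(e)$. We fix $R$ so that
\begin{equation}\label{eq:leibniz}
P(e,\zeta^2e)\ge P_\zeta(e)/2 .
\end{equation}
The weight varies by a bounded factor on balls of radius $r$. It satisfies $\int\zeta^2d\ms\lesssim r^d$ and $\int\zeta^2dx\lesssim r^p$. We put
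\[
c=\frac{\int\zeta^2e\,d\ms}{\int\zeta^2d\ms},\qquad \mathcal O=r^{-1-d/2}\|\zeta(e-c)\|_2,\qquad \mathcal I^2=r^{-d}\Big(\int\zeta^2|\nabla e|^2d\ms+P_\zeta(e)\Big).
\]
Since $\sE_e(x_0)\lesssim\mathcal I$, it is enough to bound $\mathcal I$.

\paragraph{Step 1: the energy is controlled by the oscillation.}
Take $f=\zeta^2(e-c)\in H^m$, and write $\bar c=|c|\varepsilon/r^2$. By \eqref{eq:leibniz} and the Cauchy--Schwarz inequality,
\[
r^{-d}\A(e,f)\ge\tfrac12\mathcal I^2-C(\mathcal O+\bar c)\,\mathcal I .
\]
By Leibniz's rule,
\[
\sE_f(x)\lesssim\zeta(x)^2\Big(\sE_e(x)+r^{-1-d/2}\|e-c\|_{L^2(B(x,r),\ms)}+\bar c\Big).
\]
We integrate with respect to $\ms$, and use the Cauchy--Schwarz inequality and Fubini's theorem. This gives $\|\sE_f\|_1\lesssim r^d(\mathcal I+\mathcal O+\bar c)$. The assumption on $e$ then implies $\mathcal I\lesssim\Gamma+\mathcal O+\bar c$.

The geodesic diameter of $\Ms$ is bounded, so Lemma \ref{lem:pointwise} gives
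\[
|c|\le\sup_{\Ms}|e|\lesssim\inf_{\Ms}|e|+\sup_{\Ms}|\nabla e|\lesssim r^2\varepsilon^{-1}\|\sE_e\|_1+\Lambda E .
\]
Hence $\bar c\lesssim\Gamma+h^\alpha\Lambda E$, and
\begin{equation}\label{eq:caccioppoli}
\sE_e(x_0)\lesssim\Gamma+\mathcal O+h^{\alpha/2}E .
\end{equation}

\paragraph{Step 2: a dual problem on the manifold.}
We identify $\Ms$ with $\Sigma$ through $g^\star$, and write $\nabla_{\!\M}$ for derivatives along $\Ms$. Let $u$ be the solution with mean zero of
\[
\int\nabla_{\!\M}u\cdot\nabla_{\!\M}\psi\,d\ms=\int\zeta^2(e-c)\,\psi\,d\ms\qquad\text{for all }\psi\in H^1(\Ms).
\]
It exists by the choice of $c$. The coefficients of this equation are Lipschitz. We claim that
\begin{equation}\label{eq:dual}
\|u\|_{1,r}+\|\nabla_{\!\M}u\|_{1,r}+r\|\nabla^2_{\!\M}u\|_{1,r}\lesssim U:=Lr^{d+2}\mathcal O .
\end{equation}

Let $F$ be a tangent field with $\|F\|_{\infty,r}\le1$, and let $\nabla_{\!\M}\psi$ be its projection on gradients in $L^2(\ms)$. By Lemma \ref{lem:log}, $\|\nabla_{\!\M}\psi\|_{\infty,r}\lesssim L$. Let $x_1$ be a point of $\Ms$ nearest to $x_0$, and normalize $\psi$ to have mean zero on $B(x_1,r)$. Applying \eqref{eq:poincare} on dyadic balls, we get
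\[
\|\psi\|_{L^2(B(x_1,2^ir),\ms)}\lesssim L\,(2^ir)^{1+d/2}\qquad(i\ge0).
\]
On $\Ms$ we have $\zeta(x)\le\exp(-|x-x_1|/(2Rr))$. Hence $\|\zeta\psi\|_2\lesssim Lr^{1+d/2}$, and
\[
\int F\cdot\nabla_{\!\M}u\,d\ms=\int\zeta^2(e-c)\psi\,d\ms\le\|\zeta(e-c)\|_2\,\|\zeta\psi\|_2\lesssim U .
\]
By duality, $\|\nabla_{\!\M}u\|_{1,r}\lesssim U$. The local and global Poincar\'e inequalities give $\|u\|_{1,r}\lesssim\|u\|_1+r\|\nabla_{\!\M}u\|_{1,r}\lesssim U$. Finally, the interior $H^2$ estimate on balls of radius $r$ \citep[Theorem 8.8]{gt} gives
\[
r\|\nabla^2_{\!\M}u\|_{1,r}\lesssim\|\nabla_{\!\M}u\|_{1,r}+r\|\zeta^2(e-c)\|_{1,r}\lesssim U+r\|\zeta\|_2\|\zeta(e-c)\|_2\lesssim U .
\]
This proves \eqref{eq:dual}.

\paragraph{Step 3: extension of the dual solution.}
Let $t=rh^{\alpha/(2m)}$, and let $\{z\}$ be a maximal $t$-separated subset of $\Ms$. Take functions $\vartheta_z=O_t(1)$, supported in $B(z,3t)$, whose sum is $1$ on $\M^{\star t}$.

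Let $\M_z$ be the part of the graph of $\Psi_z$ above the tangent disc of radius $3t$, and read $u$ in these coordinates. Let $a_z$ be the affine function of the tangent coordinates that has the same mean and the same mean gradient as $u$ on the disc. We view $a_z$ as a function on $\R^p$. Its gradient is tangent to $\Ms$ at $z$, and the tangent spaces vary by $O(t)$ on $\M_z$. By the Poincar\'e inequality,
\[
t^{-1}\|a_z-u\|_{L^2(\M_z)}+\|\nabla a_z-\nabla_{\!\M}u\|_{L^2(\M_z)}\lesssim t\,\big\||\nabla^2_{\!\M}u|+|\nabla_{\!\M}u|\big\|_{L^2(\M_z)} .
\]
Let $f=\sum_z\vartheta_za_z$, which is supported in $\M^{\star r/2}$. On $\Ms$ we have
\[
\nabla f-\nabla_{\!\M}u=\sum_z\vartheta_z(\nabla a_z-\nabla_{\!\M}u)+\sum_z(a_z-u)\nabla\vartheta_z .
\]
The sets $\M_z$ have bounded overlap, so \eqref{eq:dual} gives
\begin{equation}\label{eq:ext1}
\|\nabla f-\nabla_{\!\M}u\|_{1,r}\lesssim(t/r)\,U .
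\end{equation}
For $k\le m$, we also have $\int|\nabla^k(\vartheta_za_z)|^2dx\lesssim t^{p-d-2k}\big\||u|+|\nabla_{\!\M}u|\big\|^2_{L^2(\M_z)}$. Therefore
\begin{equation}\label{eq:ext2}
\|\sP_f\|_1\lesssim\frac{\varepsilon}{r^2}\Big(\frac rt\Big)^mU\le h^{\alpha/2}U .
\end{equation}
In particular $\|\sE_f\|_1\lesssim U$.

\paragraph{Step 4: conclusion.}
Testing the dual problem with $\psi=e$ gives
\[
r^{d+2}\mathcal O^2=\int\nabla_{\!\M}u\cdot\nabla e\,d\ms=\A(e,f)-P(e,f)+\int(\nabla_{\!\M}u-\nabla f)\cdot\nabla e\,d\ms .
\]
By the assumption on $e$, \eqref{eq:fubini}, \eqref{eq:ext1} and \eqref{eq:ext2}, the right-hand side is $\lesssim(\Gamma+h^{\alpha/(2m)}E)U$. Thus $\mathcal O\lesssim L(\Gamma+h^{\alpha/(2m)}E)$. We insert this in \eqref{eq:caccioppoli} and take the supremum over $x_0$. This yields $E\lesssim L\Gamma+Lh^{\alpha/(2m)}E$, and the last term is absorbed for $h\le h_\star$. \qed

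\section{Proof of the sampling bounds (Lemma \ref{lem:sampling})}\label{app:sampling}
Let $\M$ be the support of $\nu$, and let $\ell_0$ be a power of $2$ with $\ell_0^d\asymp\omega_N^2$. Consider the half-open dyadic cubes $Q$ of $\R^p$ that meet $\M$ and have side $\ell\in[\ell_0,1]$. There are $O(\ell^{-d})$ such cubes of side $\ell$, and $O(N)$ in total. For each of them, choose $y_Q\in Q\cap\M$ and set
\[
|u|_Q:=\omega_N\|u\|_{L^2(Q,\nu)}+\omega_N^2\sup_{Q\cap\M}|u|\ \lesssim\ \omega_N\ell^{d/2}\sup_{Q\cap\M}|u| .
\]

The restrictions to $Q\cap\M$ of the polynomials of degree at most $2m$ form a space of bounded dimension, normed by $|\cdot|_Q$. Take an Auerbach basis of this space, that is, a basis of unit vectors whose coordinate functionals have norm one. We apply Bernstein's inequality to each basis element, and a union bound. With probability at least $1-N^{-2}$, for all the cubes $Q$ and all such polynomials $q$,
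\begin{equation}\label{eq:event}
\Big|\int_Qq\,d(\hat\nu-\nu)\Big|\lesssim|q|_Q .
\end{equation}
This event does not depend on $h$, and we now assume that it holds. Taking $q=1$ gives $\hat\nu(Q)\lesssim\ell^d$.

Suppose that a polynomial $q_Q$ is attached to each cube of side between $\ell_0$ and some maximal side. Let $Q^+$ be the parent of $Q$. For the largest cubes, let $q_{Q^+}$ be a common constant. Telescoping gives
\begin{equation}\label{eq:telescope}
\Big|\int f\,d(\hat\nu-\nu)\Big|\lesssim\sum_Q|q_Q-q_{Q^+}|_Q+\sum_{\mathrm{side}(Q)=\ell_0}\omega_N\ell_0^{d/2}\sup_Q|f-q_Q| .
\end{equation}

\paragraph{Proof of i).}
Define the measure $\tau=|\nabla f|^2\nu+h^{2m'-2}|\nabla^mf|^2dx$. By a $W_\infty$ coupling of $\nu$ and $\ms$, Lemma \ref{lem:pointwise} i) and the first identity of \eqref{eq:relations},
\[
\tau(B(x,r/2))\lesssim r^d\,\sR_f(x)^2\qquad(x\in\Ms).
\]
For $y\in\M$ we have $\ms(B(y,r/8))\gtrsim r^d$. We average over $x\in\Ms$ and apply the Cauchy--Schwarz inequality inside $B(x,r/8)$, which meets $O((r/\ell)^d)$ of our cubes of side $\ell\le h$. This gives
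\begin{equation}\label{eq:cubes}
\int|\nabla f|\,d\nu\lesssim\|\sR_f\|_1,\qquad\sum_{\mathrm{side}(Q)=\ell}\ell^{d/2}\,\tau\big(B(y_Q,C\ell)\big)^{1/2}\lesssim\|\sR_f\|_1\quad(\ell\le h).
\end{equation}

Let $\ell_1\in(h/2,h]$ be a power of $2$; for $n$ large, $\ell_1\ge4\ell_0$. If $Q$ has side $\ell\ge\ell_1$, let $q_Q$ be the $\nu$-average of $f$ on $B(y_Q,2\sqrt p\,\ell)$. The common constant is $\int f\,d\nu$. If $\ell<\ell_1$, the Bramble--Hilbert lemma provides $q_Q$, of degree less than $m$, such that
\[
\sup_Q|f-q_Q|\lesssim\ell^{m-p/2}\|\nabla^mf\|_{L^2(Q)}\le h^{1-d/2}(\ell/h)^{m'-d/2}\,\tau(Q)^{1/2}.
\]
We now bound the terms of \eqref{eq:telescope}.

By \eqref{eq:poincare} and \eqref{eq:cubes}, the cubes of a given side $\ell\ge\ell_1$ contribute $\lesssim\omega_N\ell^{1-d/2}\|\sR_f\|_1$.

For the smaller cubes, we write $q_Q-q_{Q^+}=(q_Q-f)+(f-q_{Q^+})$. By \eqref{eq:cubes}, the polynomial approximation errors, including the last sum of \eqref{eq:telescope}, form a geometric series of total $\lesssim\omega_Nh^{1-d/2}\|\sR_f\|_1$.

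There remain the terms $|f-q_{Q^+}|_Q$ for the cubes of side $\ell_1/2$, for which $q_{Q^+}$ is a constant. By \eqref{eq:poincare} and Lemma \ref{lem:pointwise} ii),
\[
|f-q_{Q^+}|_Q\lesssim\omega_Nh\,\tau\big(B(y_Q,Ch)\big)^{1/2}+\omega_N^2\,h\Lambda\inf_{\Ms\cap B(y_Q,h)}\sR_f .
\]
These terms add up to $\lesssim(\omega_Nh^{1-d/2}+\omega_N^2h^{1-d}\Lambda)\|\sR_f\|_1$.

Since $\omega_N\le h^{\beta+(d\vee2)/2}$, the total is $\lesssim Lh^s\|\sR_f\|_1$.

\paragraph{Proof of ii).}
Use \eqref{eq:telescope} with a maximal side of order $\ell$, the constant $0$, and Taylor polynomials of degree $m-1$. The cubes of side $t$ contribute $\lesssim t^{-d}\omega_Nt^{d/2}(t/\ell)^m$. The sum over $t$ is $\lesssim\omega_N\ell^{-d/2}$.

\paragraph{Proof of iii).}
We use the cubes of a single side $t\asymp h^{1+\theta/d}$, which is much larger than $\ell_0$ and $w$. Let $x\in\Ms\cap B(y_Q,t)$, and let $q_i$ be the Taylor polynomial of $\nabla f_i$ at $y_Q$ of degree $k_0-1$. By Lemma \ref{lem:pointwise}, on $Q\cap\M$ we have
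\[
|\nabla f_i-q_i|\lesssim(t/r)^{k_0}(r/\varepsilon)\,\sR_{f_i}(x)\lesssim h^s\,\sR_{f_i}(x),\qquad|q_i|\lesssim\Lambda\,\sR_{f_i}(x).
\]
Apply \eqref{eq:event} to $q_1\cdot q_2$. The contribution of $Q$ is
\[
\lesssim t^d\big(\Lambda^2\omega_Nt^{-d/2}+\Lambda h^s\big)\sR_{f_1}(x)\sR_{f_2}(x).
\]
We average over $x\in\Ms\cap B(y_Q,t)$, a set of measure $\gtrsim t^d$, and sum over $Q$. The result follows because $t^{-d/2}\asymp\Lambda h^{-d/2}$. \qed

\section{Proof of Theorem \ref{theo:main} iii)}\label{app:last}
Here $h=\bar h$, $\nu=\mu_J$, $\hat\nu=\hat\mu_J$ and $D=D_{J+1}$. We write $\overline P$ for the bilinear form of $\overline P_h$, and
\[
\overline\A(f_1,f_2)=\int\nabla f_1\cdot\nabla f_2\,d\hat\nu+\overline P(f_1,f_2).
\]
The optimality condition is $\overline\A(D,f)=\int f\,d(\ms_n-\hat\nu)$. By \eqref{eq:coupling}, $W_\infty(\nu,\ms)\le h^{s-\theta}\le w$. Hence Lemma \ref{lem:sampling} and \eqref{eq:gram} apply to $\hat\nu$, with $N=n^2$.

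\paragraph{Step 1: the new penalty controls the local energies.}
Let $\ell\in[r,1]$ and $f\in H^m$. We claim that $\|\sS_f\|_2\lesssim\varepsilon\|f\|_{(\ell)}$. For $2\le k\le m-p$, the Sobolev embedding on $B(x,\ell)$ gives
\[
r^{2k-4}\sup_{B(x,r)}|\nabla^kf|^2\lesssim\ell^{-p-4}\sum_{i=0}^m\ell^{2i}\int_{B(x,\ell)}|\nabla^if|^2 .
\]
The integral of the right-hand side with respect to $\ms$ is $\lesssim\|f\|^2_{(\ell)}$. For $k>m-p$, the corresponding term of $\varepsilon^{-2}\|\sS_f\|_2^2$ is $\lesssim r^{d-p-4+2k}\int|\nabla^kf|^2\le\|f\|^2_{(\ell)}$, because the exponent of $r$ is positive. This proves the claim.

There are $O(L)$ bandwidths, so $\|\sS_f\|_2^2\lesssim L\,\overline P_h(f)$. By \eqref{eq:fubini} and \eqref{eq:gram}, we also have $\|\sG_f\|_2^2\lesssim\int|\nabla f|^2d\hat\nu+h^{4\alpha/5}\|\sR_f\|_2^2$. After absorbing the last term,
\begin{equation}\label{eq:coercive}
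\|\sR_f\|_2^2\lesssim L\,\overline\A(f,f).
\end{equation}

\paragraph{Step 2: the last displacement is small.}
A Taylor expansion along the coupling \eqref{eq:coupling} gives
\[
\Big|\int f\,d(\ms-\nu)\Big|\lesssim Lh^s\|\nabla f\|_2+w^2\varepsilon^{-1}\|\sS_f\|_1\lesssim Lh^s\|\sR_f\|_2 .
\]
By Lemma \ref{lem:sampling} i), the same bound holds for $\int f\,d(\ms_n-\hat\nu)$. We take $f=D$ and use \eqref{eq:coercive} and \eqref{eq:gram}. This yields
\begin{equation}\label{eq:lastD}
\overline P_h(D)^{1/2}\lesssim L^{3/2}h^s,\qquad\|\sR_D\|_2+\|\nabla D\|_{L^2(\nu)}\lesssim L^2h^s .
\end{equation}
In particular $W_2(\mu_{J+1},\ms)\lesssim L^2h^s$.

\paragraph{Step 3: decomposition of a test function.}
Let $\gamma\in[1,s+1-\alpha]$ and $f\in\mathcal H_1^\gamma$. The restriction on $\gamma$ is used through the inequality
\begin{equation}\label{eq:gamma}
\varepsilon\,(1\vee h^{\gamma-2})\le h^{\gamma-1}.
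\end{equation}
Let $\ell$ range over the numbers $2^ir$, $i\in\mathbb Z$, that lie in $[h,1]$. Put $f_\ell=f*\Theta_\ell$ for the largest one, and $f_\ell=f*\Theta_\ell-f*\Theta_{2\ell}$ for the others. Then $f_\ell=O_\ell(\ell^\gamma)$. The function $u=\sum_\ell f_\ell$ is a mollification of $f$ at a scale of order $h$, so
\[
\|\nabla u\|_\infty\lesssim1,\qquad\mathrm{Lip}(f-u)\lesssim h^{\gamma-1},\qquad\|\nabla^2u\|_\infty\lesssim L\,(1\vee h^{\gamma-2}).
\]
By Step 2, $|\int(f-u)\,d(\mu_{J+1}-\ms)|\lesssim L^2h^{\beta+\gamma}$.

The function $u^\sharp=\sum_\ell\chi_\ell f_\ell$ belongs to $H^m$ and coincides with $u$ near the supports of $\nu$ and $\ms$. In the definition of $\overline P_h(u^\sharp)$, we assign $\chi_\ell f_\ell$ to the bandwidth $\ell\vee r$. By \eqref{eq:cutoff}, \eqref{eq:gamma} and $m'\ge\gamma+1$,
\[
\overline P_h(u^\sharp)^{1/2}\lesssim\Big(\sum_{\ell\ge r}\varepsilon^2\ell^{2\gamma-4}\Big)^{1/2}+\sum_{\ell<r}\ell^{\gamma-1}\Big(\frac h\ell\Big)^{m'-1}\lesssim L^{1/2}h^{\gamma-1}.
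\]
By \eqref{eq:coercive}, this also gives $\|\sR_{u^\sharp}\|_2\lesssim L$.

\paragraph{Step 4: conclusion.}
We expand $u(y+\nabla D(y))$ to first order, and use the optimality condition with the test function $u^\sharp$. We obtain
\begin{align*}
\int u\,d(\mu_{J+1}-\ms)={}&\int u\,d(\ms_n-\ms)+\int u\,d(\nu-\hat\nu)-\overline P(D,u^\sharp)\\
&+\int\nabla u^\sharp\cdot\nabla D\,d(\nu-\hat\nu)+O\big(\|\nabla^2u\|_\infty\|\nabla D\|^2_{L^2(\nu)}\big).
\end{align*}
By Lemma \ref{lem:sampling} ii), the first two terms are $\lesssim\omega_n\sum_\ell\ell^{\gamma-d/2}\lesssim L(\omega_n+h^{\beta+\gamma})$. By \eqref{eq:lastD}, the third one is $\lesssim L^2h^{\beta+\gamma}$.

Since $\omega_{n^2}h^{-d/2}\lesssim\omega_n^2h^{-d/2}\le h^s$, Lemma \ref{lem:sampling} iii) bounds the fourth term by $C\Lambda^3L^3h^{2s}$. The fifth one is $\lesssim L^5h^{2s}(1\vee h^{\gamma-2})$. As $h^s=h^\alpha\varepsilon$, inequality \eqref{eq:gamma} shows that both are $\lesssim h^{\beta+\gamma}$.

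Taking the supremum over $f$, we conclude that
\[
\ipm{\gamma}(\mu_{J+1},\ms)\lesssim L^2\big(\bar h^{\beta+\gamma}+\omega_n\big)\lesssim(\log n)^3\,\mathcal R_n(\gamma),
\]
uniformly in $\gamma\in[1,\beta+2-\alpha]$. \qed

\end{document}
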